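# On Interpolation Conditions without Auxiliary Variables for Linear Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpolation conditions describe the scalar products that a class of linear operators can produce. For eigenvalues in an interval, they are explicit. For a union of intervals, or for singular values in $[\mu,L]$ with $\mu>0$, the known conditions involve auxiliary variables. We ask what remains when these variables are eliminated. First, we give explicit conditions for every compact set of eigenvalues. They are the usual inequality for an interval, with the two endpoints replaced by matrices that need not commute. Then, we treat singular values, and describe the class $[\mu,L]$ by a one-parameter family of matrix inequalities. Finally, we show that the number of endpoints of the spectral set determines how complicated the conditions must be. With at most three, finitely many matrix inequalities suffice. With four, no finite system of polynomial inequalities suffices, but the queries can be tested two linear combinations at a time. With five or more, no bounded number of combinations is enough.

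## 1 Introduction

The Performance Estimation Problem (PEP) framework [1, 2] computes the worst case of a first-order method by optimizing over the scalar products of the vectors it generates. If the method applies a matrix $M$, one needs to know exactly which scalar products can occur between inputs and outputs of $M$.

Let $\mathcal S_S$ be the class of symmetric matrices with eigenvalues in $S$. Let $\mathcal L^{\rm sq}_S$ (resp. $\mathcal L^{\rm tall}_S$) be the class of square matrices (resp. matrices with at least as many rows as columns) with singular values in $S$. Wide matrices are handled by transposition.

**Definition 1.1 (Interpolability).** The pair $(X,Y)$ is $\mathcal S_S$-interpolable if $Y=MX$ for some $M\in\mathcal S_S$. The quadruple $(X,Y,U,V)$ is $\mathcal M$-interpolable if $Y=MX$ and $V=M^TU$ for some $M\in\mathcal M$. As in PEP, the dimension is free: zero rows may first be appended to the data.

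The model result is due to Bousselmi, Hendrickx and Glineur.

**Theorem 1.1 ([3, Theorem 3.3]).** *$(X,Y)$ is $\mathcal S_{[\mu,L]}$-interpolable if, and only if, $X^TY=Y^TX$ and $(Y-\mu X)^T(LX-Y)\succeq0$.*

Bousselmi, Deng, Lu, Glineur and Hendrickx [4] went beyond intervals of eigenvalues by adding unknowns. They use intermediate vectors for singular values in $[\mu,L]$ (their Theorem 3.6), and one Gram matrix per interval for a union (their Theorem 4.1). They leave open the case of sets that are not finite unions of intervals.

A convergence proof, however, combines inequalities on the iterates themselves. This raises two questions:

1. Which inequalities on the data alone characterize these classes?
2. When do finitely many suffice, and how many queries must one inequality couple?

To make the second question precise, note that linear combinations of queries are again queries.

**Definition 1.2 (Order).** The order of $\mathcal S_S$ is the least $r$ such that a pair with $X^TY=Y^TX$ is interpolable as soon as $(XT,YT)$ is interpolable for every $T$ with $r$ columns. For general operators, we assume $X^TV=Y^TU$ and test $(XT_1,YT_1,UT_2,VT_2)$, where $T_1$ and $T_2$ have $r$ columns each.

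**Earlier work.** Interpolation by $\mathcal S_S$ is a matrix moment problem of degree two, dual to the positivity of matrix polynomials on $S$. Zalar [5] studied this positivity on sets with gaps and found that scalar certificates can fail for matrices. Sun and Zalar [6] treated an interval together with a point. Jindal and Zalar [7] give certificates with degree bounds on finite unions of intervals; certificates of this type dualize to conditions with auxiliary variables. Self-adjoint extensions with several gaps are studied through Weyl functions in [8].

For finite $S$, the absence of a fixed list of matrix inequalities beyond three points follows from [9]. The four-point problem amounts to the joint measurability of two binary measurements, characterized in [10].

Our tools are classical. They are the sign characteristic and the orthogonality of eigenvectors of symmetric matrix polynomials [11, 12], Jordan's lemma on two projections [13], and the sign-change obstruction for basic semialgebraic sets [14]. To our knowledge, the complete list of inequalities and the resulting classification are new.

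**Contributions and outline of the paper.** Section 2 gives conditions without auxiliary variables for every compact set of eigenvalues (Theorem 2.3). Section 3 transfers them to singular values, which answers the first open question of [4] for compact sets and symmetric or square operators. It also gives a closed form for $[\mu,L]$ (Theorem 3.3). Section 4 proves the following classification (Theorem 4.5), where $e$ counts the endpoints of $S$ for eigenvalues, and of $S\cup(-S)$ for singular values.

| | fixed list of matrix inequalities | order of $\mathcal S_S$ | order of $\mathcal L_S^{\rm sq}$ |
|---|---|---|---|
| $e\le3$ | yes | $1$ | $1$ |
| $e=4$ | no | $2$ | $1$ |
| $e\ge5$ | no | $\infty$ | $\infty$ |

Section 5 works out a small worst-case problem.

**Notations and conventions.** All matrices are real and $S$ is compact. Sets of eigenvalues have at least three points. Sets of singular values lie in $[0,\infty)$ and have at least two. Smaller sets are elementary, see [4]. We write $s-A$ for $sI-A$, and $n_+(A)$, $n_-(A)$ for the numbers of positive and negative eigenvalues.

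The *gaps* of $S$ are the bounded components $(a,b)$ of $\mathbb R\setminus S$, together with the *outer gap* $(a,\infty)\cup(-\infty,b)$, where $a=\max S$ and $b=\min S$. In both cases the gap *starts* at $a$ and *ends* at $b$. The number of distinct endpoints of gaps is $e(S)\le\infty$.

## 2 Interpolation conditions for a compact set of eigenvalues

In this section, we identify valid inequalities with matrix polynomials and determine which ones are needed.

### 2.1 Gram matrices and matrix polynomials

Consider the space of matrices $G=\begin{pmatrix}G_0&G_1\\G_1&G_2\end{pmatrix}$ with symmetric $N\times N$ blocks. For $t\in\mathbb R$ and $v\in\mathbb R^N$, let
$$\xi(t,v)=\begin{pmatrix}v\\tv\end{pmatrix},\qquad [t,v]=\xi(t,v)\,\xi(t,v)^T.$$
Let $\mathcal G_S^N$ be the cone of finite sums of *atoms* $[t,v]$ with $t\in S$.

A pair with $N$ columns is $\mathcal S_S$-interpolable exactly when $\mathrm{Gram}(X\ Y)\in\mathcal G^N_S$. Indeed, diagonalizing $M$ produces the atoms. Conversely, atoms $[t_j,v_j]$ give data with rows $v_j^T$ and $t_jv_j^T$, interpolated by $\mathrm{diag}(t_j)$, and data with equal Gram matrices differ by an orthogonal map after padding.

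The cone is closed, since it is generated by a compact subset of $\{\operatorname{tr}G_0=1\}$. For distinct $t_1,t_2,t_3\in S$, it has the positive definite interior point
$$G^\circ=\sum_{i=1}^3\begin{pmatrix}I&t_iI\\t_iI&t_i^2I\end{pmatrix}.$$

A *polynomial* will mean $F(s)=F_0+sF_1+s^2F_2$ with symmetric coefficients. Its *common kernel* is $\bigcap_i\ker F_i$. We set $\langle F,G\rangle=\sum_i\operatorname{tr}(F_iG_i)$, so that $\langle F,[t,v]\rangle=v^TF(t)v$. Thus $F$ is nonnegative on $\mathcal G_S^N$ if, and only if, $F\succeq0$ on $S$.

### 2.2 Gaps with matrix endpoints

For symmetric $n\times n$ matrices $A,B$ with $B-A$ invertible, define
$$F_{A,B}(s)=(s-A)(B-A)^{-1}(s-B).$$
This equals $(s-A)(B-A)^{-1}(s-A)-(s-A)$. It is therefore symmetric, and its two outer factors can be exchanged.

**Definition 2.1 (Admissible pair).** List $n$ gaps of $S$, with repetitions allowed, the $i$-th starting at $a_i$ and ending at $b_i$. Symmetric matrices $(A,B)$ form an admissible pair for this list if

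- $A$ has eigenvalues $a_1,\dots,a_n$ and $B$ has eigenvalues $b_1,\dots,b_n$;
- $B-A$ is invertible, and $n_-(B-A)$ is the number of times the outer gap is listed.

**Lemma 2.1 (Kernels and inertia).** *Let $A,B$ be symmetric, with eigenvalues $a_i,b_i$ and with $B-A$ invertible.*

1. *$F_{A,B}(t)v=0$ for each eigenpair $(t,v)$ of $A$ or $B$. The corresponding vectors $\xi(t,v)$ span $\mathbb R^{2n}$, and the dimensions of $\ker F_{A,B}(t)$ at these eigenvalues add up to $2n$.*
2. *For every real $s$,*
$$n_-(F_{A,B}(s))=\#\{i:a_i<s\}+\#\{i:b_i>s\}-n_+(B-A).\tag{1}$$
*For an admissible pair, this is the number of listed gaps that contain $s$.*

*Proof.* The two factorizations of $F_{A,B}$ give the kernel vectors. The vectors $\xi(t,v)$ span the graphs of $A$ and $B$, which are complementary because $B-A$ is invertible. So the kernel dimensions add up to at least $2n$. They cannot exceed $2n$, the degree of $\det F_{A,B}$.

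For the second claim, let $W=(B-A)^{-1}$, $v=W(s-B)z+y$ and $w=W(s-A)z+y$. This change of variables is invertible, since $w-v=z$. Expanding gives
$$w^T(s-B)w-v^T(s-A)v=z^TF_{A,B}(s)z-y^T(B-A)y,$$
and Sylvester's law of inertia gives (1). For an admissible pair, $n_+(B-A)$ counts the listed bounded gaps. Each of them contributes $1_{a<s}+1_{b>s}-1$ to (1), and each outer gap contributes $1_{a<s}+1_{b>s}$. These are the indicator functions of the gaps. ∎

The next lemma is the converse on which the paper rests.

**Lemma 2.2 (Normal form).** *Let $F$ be an $n\times n$ polynomial with trivial common kernel. Suppose that $F(t_j)v_j=0$ for finitely many pairs $(t_j,v_j)$, and that the vectors $\xi(t_j,v_j)$ span $\mathbb R^{2n}$.*

1. *If $F(t)w=0$, and $v_j^TF'(t)w=0$ whenever $t_j=t$, then $w=0$.*
2. *If all $t_j$ lie in $S$ and $F\succeq0$ on $S$, then $F=CF_{A,B}C^T$ with $C$ invertible and $(A,B)$ admissible.*

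The proof is given in Appendix A.

### 2.3 Main result

**Theorem 2.3 ($\mathcal S_S$-interpolation conditions).** *A pair $(X,Y)$ with $N$ columns is $\mathcal S_S$-interpolable if, and only if, $X^TY=Y^TX$ and*
$$\operatorname{tr}\Big[(YT-XTA)\,(B-A)^{-1}\,(YT-XTB)^T\Big]\ge0\tag{2}$$
*for all $n\le N$, all $T\in\mathbb R^{N\times n}$ and all admissible pairs $(A,B)$ of size $n$.*

*Proof.* Let $G=\mathrm{Gram}(X\ Y)$. When $X^TY$ is symmetric, the left side of (2) equals $\langle TF_{A,B}T^T,G\rangle$.

*(Necessity)* By Lemma 2.1, $F_{A,B}\succeq0$ on $S$.

*(Sufficiency)* Suppose that $G\notin\mathcal G_S^N$. The open segment from $G^\circ$ to $G$ meets the boundary of the cone at a point $G^*$. Since $G\succeq0$, we have $G^*\succ0$. A supporting functional at $G^*$ is a polynomial $F\succeq0$ on $S$ with $\langle F,G^*\rangle=0<\langle F,G^\circ\rangle$. Hence $\langle F,G\rangle<0$.

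Write $G^*=\sum_j[t_j,v_j]$ with $t_j\in S$. Then $F(t_j)v_j=0$, and the vectors $\xi(t_j,v_j)$ span $\mathbb R^{2N}$ because $G^*\succ0$.

Now write $F=T_0\tilde FT_0^T$, where the columns of $T_0$ are an orthonormal basis of the orthogonal complement of the common kernel. Lemma 2.2 applies to $\tilde F$ and the pairs $(t_j,T_0^Tv_j)$. Therefore $F=TF_{A,B}T^T$ with $(A,B)$ admissible, and (2) fails. ∎

For an interval, the only admissible pairs are $(LI,\mu I)$, and we recover Theorem 1.1. In general, the pairs of size one give the *gap-by-gap conditions*
$$(b-a)^{-1}(Y-aX)^T(Y-bX)\succeq0\quad\text{for each gap}.\tag{3}$$
Commuting matrices $A,B$ split into scalar blocks, so every further constraint comes from noncommuting endpoints.

**Corollary 2.4 ($N$ gaps at a time).** *A pair with $N$ columns is $\mathcal S_S$-interpolable if, and only if, for each family of at most $N$ gaps, it is interpolated by a symmetric matrix with no eigenvalue in those gaps.*

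*Proof.* Each inequality (2) lists at most $N$ gaps. By Lemma 2.1, it holds for all symmetric matrices whose eigenvalues avoid them. ∎

### 2.4 Sets with at most four endpoints

**Theorem 2.5.** *If $e(S)\le3$, then $X^TY=Y^TX$ and (3) are interpolation conditions for $\mathcal S_S$. If $e(S)=4$, then $\mathcal S_S$ has order at most $2$.*

The first statement recovers known cases, see [3, 6].

*Proof.* Let $F=F_{A,B}$ be admissible of size $n$, and let $t_1<\dots<t_e$ be the endpoints. We split $F$ by congruence into diagonal blocks, each of which is then positive semidefinite on $S$. The case $e=2$ is that of an interval.

Let $e=3$. By Lemma 2.1, the ranks of the matrices $F(t_i)\succeq0$ add up to $n$. Their sum is positive definite because $F_2$ is invertible, so we may normalize it to $I$. They are then mutually orthogonal projections. Hence $F$ is diagonal in a suitable basis, with Lagrange polynomials as entries. Each entry vanishes at two points of $S$ and is nonnegative on $S$, so it is negative exactly on one gap. Thus (2) follows from (3).

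Let $e=4$ and $c_i=\prod_{j\ne i}|t_i-t_j|^{-1}$. The third divided difference of $F$ vanishes, that is,
$$c_1F(t_1)+c_3F(t_3)=c_2F(t_2)+c_4F(t_4)=:K.\tag{4}$$
Again $K\succ0$, and we normalize it to $I$. The ranks on each side add up to at least $n$, and all four add up to $2n$. It follows that $\Pi=c_1F(t_1)$ and $\Pi'=c_4F(t_4)$ are orthogonal projections, and the coefficients of $F$ lie in the span of $I,\Pi,\Pi'$.

By Jordan's lemma [13], two orthogonal projections are simultaneously block diagonal in an orthonormal basis, with blocks of size at most two. So (2) is a sum of valid inequalities, each involving at most two combinations of the queries. ∎

## 3 Interpolation conditions for singular values

In this section, we reduce general operators to symmetric ones. Let $\pm S=S\cup(-S)$ and
$$\hat X=\begin{pmatrix}X&0\\0&U\end{pmatrix},\qquad \hat Y=\begin{pmatrix}0&V\\Y&0\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},$$
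where $J$ is partitioned like the columns of $\hat X$. Assume that $X^TV=Y^TU$. Then $\hat G=\mathrm{Gram}(\hat X\ \hat Y)$ records exactly the five matrices $X^TX$, $Y^TY$, $X^TV$, $U^TU$ and $V^TV$.

By the singular value decomposition, the data are $\mathcal L_S^{\rm sq}$-interpolable if, and only if, these matrices equal
$$\sum_j\big(x_jx_j^T,\ t_j^2x_jx_j^T,\ t_jx_ju_j^T,\ u_ju_j^T,\ t_j^2u_ju_j^T\big)\tag{5}$$
for some vectors $x_j,u_j$ and some $t_j\in S$. For $\mathcal L_S^{\rm tall}$, terms with $t_j=0$ and $x_j=0$ are also allowed. With $v_j=(x_j,u_j)$, condition (5) reads
$$\hat G=\tfrac12\sum_j\big([t_j,v_j]+[-t_j,Jv_j]\big).\tag{6}$$

**Lemma 3.1 (Reduction to eigenvalues).** *$(X,Y,U,V)$ is $\mathcal L^{\rm sq}_S$-interpolable if, and only if, $(\hat X,\hat Y)$ is $\mathcal S_{\pm S}$-interpolable.*

*Proof.* Either property implies $X^TV=Y^TU$. Necessity is (6). Conversely, reading the blocks of $\hat G=\sum_j[t_j,v_j]$ gives (5) with $t_j\in\pm S$. If $t_j<0$, replace $(t_j,u_j)$ by $(-t_j,-u_j)$. ∎

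Theorem 2.3 thus covers every compact set of singular values.

We have $e(\pm S)=4$ exactly when $S$ is $[\mu,L]$, $\{\mu,L\}$ or $[0,\mu]\cup\{L\}$, with $0<\mu<L$. For these sets, put $\Delta=L^2-\mu^2$, $p=L^2-s^2$, $q=s^2-\mu^2$ and
$$\varphi_\theta(s)=\begin{pmatrix}L^2q+\theta^2\mu^2p&\theta\Delta s\\\theta\Delta s&p+\theta^2q\end{pmatrix}.$$
Since $\Delta^2s^2=(p+q)(\mu^2p+L^2q)$, we have
$$\det\varphi_\theta=pq\,(1-\theta^2)(L^2-\theta^2\mu^2).\tag{7}$$

**Lemma 3.2.** *If $e(\pm S)=4$, then $\mathcal L_S^{\rm sq}$ and $\mathcal L^{\rm tall}_S$ have order $1$. More precisely, non-interpolable data with $X^TV=Y^TU$ violate a valid inequality of one of two kinds:*

- *$p$ or $q$, applied to one combination of the queries to $M$ or of the queries to $M^T$;*
- *$\varphi_\theta$ with $\theta>0$, applied to one combination of each.*

*The polynomial used is positive semidefinite on $\pm S$. In the tall case, its diagonal entry acting on queries to $M^T$, if any, is nonnegative at $0$.*

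*Proof.* We work in the space of matrices with the block pattern of $\hat G$. Its functionals are the polynomials with $F(-s)=JF(s)J$. The cone of sums (6) is closed. It has a positive definite interior point, obtained by letting $v_j$ run through an orthonormal basis at both $\mu$ and $L$.

The segment argument of Theorem 2.3 gives such an $F$, with $\langle F,\hat G\rangle<0$, that annihilates a spanning family of atoms. Moreover, $F\succeq0$ on $\pm S$. In the tall case, the lower block of the block diagonal matrix $F(0)$ is positive semidefinite too. The common kernel is $J$-invariant, so we can factor it out and keep the block structure.

If $0\notin S$, the atoms at $0$ have $v_j=(0,u_j)$. Since $F'(0)$ has zero diagonal blocks, these vectors vanish by Lemma 2.2(1). All remaining atoms lie over $\pm S$, and Lemma 2.2(2) applies.

We can now use (4) at the points $-L,-\mu,\mu,L$. Conjugation by $J$ exchanges its two sides. Hence $K$ is block diagonal, and after normalization $\Pi'=J\Pi J$. Jordan's lemma for $\Pi$ and $(I+J)/2$ splits $F$ into $J$-invariant blocks. These inherit all the sign conditions, and one of them gives a violated inequality.

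A block of size one is a positive multiple of $p$ or $q$. On an irreducible block of size two, $J=\mathrm{diag}(1,-1)$ and $\Pi$ has rank one. Such a block has the form
$$\begin{pmatrix}\alpha_1p+\alpha_2q&\beta s\\\beta s&\gamma_1p+\gamma_2q\end{pmatrix},\qquad\beta\ne0,$$
and is positive semidefinite of rank one at $\mu$ and $L$. Thus $\alpha_1\gamma_1\Delta^2=\beta^2\mu^2$ and $\alpha_2\gamma_2\Delta^2=\beta^2L^2$. Rescaling the two coordinates so that $\alpha_2=L^2$, $\gamma_1=1$ and $\beta>0$ gives $\varphi_{\beta/\Delta}$. ∎

To state the conditions, we substitute the data into $p$, $q$ and $\varphi_\theta$:
$$P_1=L^2X^TX-Y^TY,\qquad Q_1=Y^TY-\mu^2X^TX,$$
$$P_2=L^2U^TU-V^TV,\qquad Q_2=V^TV-\mu^2U^TU,$$
$$\Phi(\theta)=\begin{pmatrix}L^2Q_1+\theta^2\mu^2P_1&\theta\Delta\,X^TV\\\theta\Delta\,V^TX&P_2+\theta^2Q_2\end{pmatrix}.$$

**Theorem 3.3 ($\mathcal L_{[\mu,L]}$-interpolation conditions).** *Let $0<\mu<L$. The data are $\mathcal L^{\rm tall}_{[\mu,L]}$-interpolable if, and only if,*
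$$X^TV=Y^TU,\qquad Y^TY\preceq L^2X^TX,\qquad\Phi(\theta)\succeq0\ \text{ for all }\theta\in[0,1].$$
*They are $\mathcal L^{\rm sq}_{[\mu,L]}$-interpolable if, and only if, in addition $\Phi(\theta)\succeq0$ for all $\theta\ge L/\mu$.*

*Proof.* By (7), $\varphi_\theta\succeq0$ on $[\mu,L]$ exactly when $\theta\le1$ or $\theta\ge L/\mu$. Its lower diagonal entry at $0$ is $L^2-\theta^2\mu^2$.

*(Necessity)* Insert (5) and use these two facts.

*(Sufficiency)* We check the inequalities of Lemma 3.2. In the tall case, they are $P_1,Q_1,P_2\succeq0$, and $\Phi(\theta)\succeq0$ for $\theta\le1$ and for $\theta=L/\mu$. The conditions on $Q_1$ and $P_2$ say that $\Phi(0)\succeq0$. The matrix $\Phi(L/\mu)=\Delta\,\mathrm{Gram}(LX\ \ V/\mu)$ is always positive semidefinite. The square case adds $\theta>L/\mu$ and $Q_2\succeq0$, and the latter follows by letting $\theta\to\infty$. ∎

## 4 Limitation of finite and local conditions

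In this section, we show that the infinite families above cannot be avoided, and that five endpoints force inequalities of unbounded size.

### 4.1 Four endpoints exclude finitely many inequalities

**Proposition 4.1.** *In each of the following cases, interpolability is not equivalent to any finite system of polynomial inequalities $g_i\ge0$ in the scalar products:*

1. *$\mathcal L_S^{\rm sq}$ or $\mathcal L_S^{\rm tall}$ with $e(\pm S)=4$, and at least one query to each of $M$ and $M^T$;*
2. *$\mathcal S_S$ with $e(S)\ge4$, and at least two queries.*

*Proof.* Setting extra queries to zero reduces both cases to the smallest size.

In case 1, let $D$ be the set of $(x,y)\in\mathbb R^2$ for which
$$\big(2,\ \mu^2+L^2,\ 1,\ x/\mu^2+y/L^2,\ x+y\big)$$
has the form (5). It contains $D_0=\{x,y\ge0:\sqrt x+\sqrt y\ge1\}$. To see this, write $1=\beta_1+\beta_2$ with $|\beta_1|\le\sqrt x$ and $|\beta_2|\le\sqrt y$. Then choose $\sum v_jv_j^T$ at $\mu$ and at $L$ equal to
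$$\begin{pmatrix}1&\beta_1/\mu\\\beta_1/\mu&x/\mu^2\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&\beta_2/L\\\beta_2/L&y/L^2\end{pmatrix}.$$

The inequality $\Phi(\theta)\succeq0$ is valid for an open interval of $\theta$. By (7), we can take $(0,1)$ for $S=[\mu,L]$. For the other two sets we take $(1,L/\mu)$, where the diagonal of $\varphi_\theta$ is positive on $\mathbb R$. On $D$, the condition $\det\Phi(\theta)\ge0$ reads
$$\frac x\tau+\frac y{1-\tau}\ge1,\qquad\tau=\frac{\theta^2\mu^2}{L^2+\theta^2\mu^2}.$$
Consider the parabola $(\tau^2,(1-\tau)^2)$, which is the zero set of $h=(x-y+1)^2-4x$. We have shown that an open arc of it lies on the boundary of $D$. Its points with $\tau>1$ are interior to $D_0$.

Suppose that $D=\{g_i\ge0\ \forall i\}$ for finitely many nonzero polynomials. Write $g_i=h^{k_i}r_i$, where $r_i$ has finitely many zeros on the parabola. Since $h$ changes sign at interior points of $D$, every $k_i$ is even. Take a point of the boundary arc where no $r_i$ vanishes. It is a limit of points of $D$ with $h\ne0$, so all $r_i$ are positive there. It is therefore interior to $D$, a contradiction.

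In case 2, there are two gaps with four distinct endpoints. Their complement in the projective line consists of two disjoint arcs. By matching cross-ratios, some map $s\mapsto(\alpha s+\beta)/(\gamma s+\delta)$ sends these arcs to $\pm[\mu,L]$, for suitable $0<\mu<L$. The substitution $(X,Y)\mapsto(\gamma Y+\delta X,\alpha Y+\beta X)$ induces a linear isomorphism of the corresponding cones.

We may thus assume that $\pm\{\mu,L\}\subseteq S\subseteq\pm[\mu,L]$. Intersect $\mathcal G^2_S$ with the plane of matrices $\hat G$ used above. By Lemma 3.1, this section lies between the sets $D$ for $\{\mu,L\}$ and for $[\mu,L]$, so the same argument applies. ∎

In particular, a finite semidefinite description of singular values in $[\mu,L]$, such as [4, Theorem 3.6], must use auxiliary variables.

### 4.2 Five endpoints exclude bounded order

For an admissible pair of size $N$, let $R_t$ be the orthogonal projection onto $\ker(t-B)$ minus the orthogonal projection onto $\ker(t-A)$. Call the pair *rigid* if the only matrices $K$ for which all $R_tK$ are symmetric are the multiples of $I$.

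**Lemma 4.2.** *Let $(A,B)$ be a rigid admissible pair of size $N$. There are data with $N$ columns and $X^TY=Y^TX$ that are not $\mathcal S_S$-interpolable, but such that*

1. *$(XT,YT)$ is $\mathcal S_S$-interpolable for every $T$ with $N-1$ columns;*
2. *each listed gap contains a point $c$ for which $(X,Y)$ is $\mathcal S_{S\cup\{c\}}$-interpolable.*

*Proof.* Let $G^*=\mathrm{Gram}\begin{pmatrix}I&A\\I&B\end{pmatrix}$. This is the sum of the atoms formed from orthonormal eigenbases of $A$ and $B$. By Lemma 2.1, $G^*\succ0$ and $\langle F_{A,B},G^*\rangle=0$.

Let $F\succeq0$ on $S$ satisfy $\langle F,G^*\rangle=0$, and put $K=F_2(B-A)$. The difference $F-KF_{A,B}$ has degree at most one and annihilates all these eigenpairs. It vanishes because the vectors $\xi(t,v)$ span. Symmetry of $F$ then shows that $F_{A,B}^{-1}K$ is symmetric. Since
$$F_{A,B}(s)^{-1}=(s-B)^{-1}-(s-A)^{-1}=\sum_t\frac{R_t}{s-t},$$
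rigidity makes $F$ a nonnegative multiple of $F_{A,B}$.

Let $T$ have $N-1$ orthonormal columns. The compression of $G^*$, with blocks $T^TG_i^*T$, is interior to $\mathcal G_S^{N-1}$. Otherwise a supporting polynomial $\tilde F$ would give a nonzero $F=T\tilde FT^T$ as above, with singular leading coefficient, which is impossible. Such matrices $T$ form a compact set. So all these compressions remain interior when $G^*$ is slightly perturbed.

Likewise, fix a point $c$ in each listed gap. By Lemma 2.1, $F_{A,B}(c)\not\succeq0$. Hence $G^*$ is interior to each $\mathcal G^N_{S\cup\{c\}}$.

Finally, take $G\succ0$ close to $G^*$ with $\langle F_{A,B},G\rangle<0$, and factor it as $\mathrm{Gram}(X\ Y)$. Property 1 extends to all $T$ with $N-1$ columns, since each factors through one with orthonormal columns. ∎

**Proposition 4.3.** *If $e(S)\ge5$, there is a rigid admissible pair of size $2k+1$ for every $k\ge1$.*

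*Proof.* We first select three gaps, starting at $a_i$ and ending at $b_i$, whose endpoints are distinct except possibly for $b_1=a_2$. Group the gaps into maximal chains, in which each gap starts where the previous one ends.

- If there is a single chain, it has five distinct consecutive endpoints. Take the first, second and fourth gaps between them.
- If there are several chains and one contains two gaps, take two consecutive gaps from it and one from another chain.
- Otherwise no two gaps share an endpoint, and any three will do.

Work in $\mathbb R^k\oplus\mathbb R\oplus\mathbb R^k$. Let $E_1,E_2$ be the projections onto the first two summands. Let $h$ be a unit vector near $(0,1,0)$ whose first $k$ entries vanish and whose other entries do not. Let $\Sigma=\mathrm{diag}(\sin\omega_i)$ and $C=\mathrm{diag}(\cos\omega_i)$, with small distinct angles $\omega_i>0$. Put $\Pi_A=I-E_1-hh^T$, and let $\Pi_B$ be the orthogonal projection onto $\{(\Sigma z,0,Cz):z\in\mathbb R^k\}$. Define
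$$A=a_1E_1+a_2hh^T+a_3\Pi_A,\qquad B=b_1(I-E_2-\Pi_B)+b_2E_2+b_3\Pi_B.$$
The matrix $B-A$ is close to the diagonal matrix with entries $b_i-a_i$ on the $i$-th summand, so the pair is admissible.

Suppose that all $R_tK$ are symmetric. The values $t=a_1,b_2,a_3,b_3$ show that $\Pi K$ is symmetric for $\Pi=E_1,E_2,\Pi_A,\Pi_B$. In particular, $K^T$ preserves the range of each of them. The first two conditions give
$$K=\begin{pmatrix}K_1&0&0\\0&\kappa&0\\K_{31}&K_{32}&K_3\end{pmatrix},\qquad K_1=K_1^T.$$
The range of $\Pi_A$ has zero first component and projects onto the whole third summand, so $K_{31}=0$. The range of $\Pi_B$ has zero second component and also projects onto the whole third summand, so $K_{32}=0$.

Symmetry of $\Pi_BK$ now gives $\Sigma^2K_1=K_1\Sigma^2$ and $\Sigma CK_3=K_1\Sigma C$. Hence $K_1$ is diagonal and $K_3=K_1$. The diagonal matrix $K$ commutes with $E_1$ and $\Pi_A$, and therefore with $hh^T$. Since the last $k+1$ entries of $h$ are nonzero, $K$ is a multiple of $I$. ∎

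**Proposition 4.4.** *If $S$ has $N$ gaps with $2N$ distinct endpoints, then "at most $N$ gaps" in Corollary 2.4 cannot be replaced by "at most $N-1$ gaps".*

*Proof.* Take $A=\mathrm{diag}(a_i)$ and $B=O\,\mathrm{diag}(b_i)\,O^T$, where $O$ is orthogonal, close to $I$, and has no zero in its first column. Up to sign, the nonzero $R_t$ are the spectral projections of $A$ and $B$. Those of $A$ force $K$ to be diagonal, and the first one of $B$ then forces it to be scalar. Any family of $N-1$ gaps omits a listed gap, so Lemma 4.2(2) gives the claim. ∎

### 4.3 Classification

A *fixed list of matrix inequalities* means finitely many constraints $\Psi\succeq0$, independent of the number of queries. Each $\Psi$ is an array of blocks, and each block is a fixed linear combination of the blocks of the Gram matrices, as in Theorem 1.1.

**Theorem 4.5 (Three, four and five endpoints).** *Let $e=e(S)$ for $\mathcal S_S$, and $e=e(\pm S)$ for $\mathcal L_S^{\rm sq}$.*

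1. *The class is described by a fixed list of matrix inequalities if, and only if, $e\le3$.*
2. *The order of $\mathcal S_S$ is $1$ if $e\le3$, is $2$ if $e=4$, and is infinite if $e\ge5$.*
3. *The order of $\mathcal L_S^{\rm sq}$ is $1$ if $e\le4$, and is infinite if $e\ge5$.*

*Proof.* The lists and the upper bounds come from Theorem 2.5 and Lemmas 3.1 and 3.2. For $e=4$, Proposition 4.1 excludes a fixed list. It also excludes order $1$ for $\mathcal S_S$, since that would make (3) sufficient.

Let $e\ge5$. Lemma 4.2 and Proposition 4.3 show that $\mathcal S_S$ has infinite order. For singular values, take a pair $(X,Y)$ with $X^TY=Y^TX$ that is not $\mathcal S_{\pm S}$-interpolable, although any $2r$ combinations of its queries are. Then $(X,Y,X,Y)$ passes every test of order $r$. If some $M\in\mathcal L_S^{\rm sq}$ interpolated it, we would have
$$\begin{pmatrix}0&M^T\\M&0\end{pmatrix}\begin{pmatrix}X\\X\end{pmatrix}=\begin{pmatrix}Y\\Y\end{pmatrix}.$$
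This would give $2\,\mathrm{Gram}(X\ Y)\in\mathcal G^N_{\pm S}$, a contradiction.

Finally, if an inequality with $d\times d$ blocks fails on a vector $(w_1,\dots,w_d)$, it already fails for the combinations $w_1,\dots,w_d$ of the queries. A fixed list therefore implies finite order. ∎

For example, $\mathcal L^{\rm sq}_{[\mu,L]}$ has order $1$. Allowing a kernel, that is, taking $S=\{0\}\cup[\mu,L]$, makes the order infinite.

## 5 Application to a worst-case problem

Dropping the inequalities with noncommuting endpoints can change a worst-case value by an unbounded factor. Let $0<\varepsilon\le\mu/(\mu+L)$. We maximize $u^TMx$ over $M\in\mathcal L^{\rm sq}_{[\mu,L]}$ and unit vectors $x,u$ such that
$$\|Mx\|^2=\mu^2+\varepsilon\Delta,\qquad\|M^Tu\|^2=L^2-\varepsilon\Delta.$$
This measures the coupling between a weakly amplified primal direction and a strongly amplified dual direction.

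Here the gap-by-gap conditions only say that $P_i,Q_i\ge0$. They leave the Cauchy–Schwarz bound $\sqrt{\mu^2+\varepsilon\Delta}$, which exceeds $\mu$.

Theorem 3.3 with $\theta^2=L\varepsilon/(\mu(1-\varepsilon))\le1$ gives instead
$$u^TMx\le(\mu+L)\sqrt{\varepsilon(1-\varepsilon)}.$$
This bound tends to zero with $\varepsilon$. It is attained by $M=\mathrm{diag}(\mu,L)$, $x=(\sqrt{1-\varepsilon},\sqrt\varepsilon)$ and $u=(\sqrt\varepsilon,\sqrt{1-\varepsilon})$.

## 6 Conclusion

Once auxiliary variables are eliminated, every compact spectral class of symmetric or square operators is described by the single family (2). With at most three endpoints, its members reduce to scalar inequalities. With four, they split into blocks of size at most two. With five or more, blocks of unbounded size are needed.

The following questions remain open:

- For four or more endpoints, what is the least number of auxiliary variables in a finite semidefinite description?
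- For five or more endpoints, how fast do the conditions of order $r$ approach the exact ones?

## Appendix A Proof of Lemma 2.2

Let $\Omega=\begin{pmatrix}F_1&F_2\\F_2&0\end{pmatrix}$ and $Z_t=\{\xi(t,v):F(t)v=0\}$. We have
$$\xi(s,v)^T\Omega\,\xi(t,w)=v^T\big(F_1+(s+t)F_2\big)w.$$
This equals $v^T(F(s)-F(t))w/(s-t)$ for $s\ne t$, and $v^TF'(t)w$ for $s=t$. In particular, the spaces $Z_t$ are mutually $\Omega$-orthogonal.

*Part 1.* The vector $\xi(t,w)$ is $\Omega$-orthogonal to every $\xi(t_j,v_j)$, so $\Omega\,\xi(t,w)=0$. This gives $F_2w=F_1w=0$, and then $F_0w=0$ because $F(t)w=0$. The common kernel is trivial, so $w=0$.

*Part 2, factorization.* By Part 1, $\Omega$ is nondegenerate on each $Z_t$. These spaces span $\mathbb R^{2n}$, so their sum is direct and $\Omega$ is invertible. Hence $F_2$ is invertible. Since $\Omega$ has a zero diagonal block of size $n$, its signature is $(n,n)$.

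Choose a new basis $\xi_j=\xi(t_j,v_j)\in Z_{t_j}$ with $\xi_i^T\Omega\xi_j=\epsilon_j\delta_{ij}$ and $\epsilon_j=\pm1$. The points $t_j$ are among the original ones, so they lie in $S$. Then
$$\sum_j\epsilon_j\xi_j\xi_j^T=\Omega^{-1}=\begin{pmatrix}0&F_2^{-1}\\F_2^{-1}&-F_2^{-1}F_1F_2^{-1}\end{pmatrix}.\tag{8}$$
The upper left block gives
$$\sum_{\epsilon_j=1}v_jv_j^T=\sum_{\epsilon_j=-1}v_jv_j^T=:H,$$
and $H\succ0$ because the $v_j$ span $\mathbb R^n$. Replacing $F$ by $H^{1/2}FH^{1/2}$ and $v_j$ by $H^{-1/2}v_j$, we may assume that $H=I$. The $n$ vectors of each sign then form an orthonormal basis. Set
$$A=\sum_{\epsilon_j=-1}t_jv_jv_j^T,\qquad B=\sum_{\epsilon_j=1}t_jv_jv_j^T.$$
By (8), $B-A=F_2^{-1}$, so $F-F_{A,B}$ has the form $D_0+sD_1$. By Lemma 2.1, the matrix $(D_0\ D_1)$ annihilates every $\xi_j$. Therefore $F=F_{A,B}$.

*Part 2, admissibility.* Let $\nu(s)=n_-(F(s))$, which vanishes on $S$. All eigenvalues of $A$ and $B$ lie in $S$. By (1), $\nu$ is therefore constant on each gap, and equals $n_-(B-A)$ on both halves of the outer gap.

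For $t\in S$, formula (1) also shows that $\nu(t^+)$ is the multiplicity of $t$ as an eigenvalue of $A$. If this multiplicity is positive, a right neighborhood of $t$ misses $S$, so a gap starts at $t$. In the same way, $\nu(t^-)$ is the multiplicity of $t$ as an eigenvalue of $B$, and if it is positive, a gap ends at $t$.

List each gap as many times as the value of $\nu$ on it. Then $(A,B)$ is admissible for this list. ∎
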